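# ON TWO THEOREMS IN CLASSIFICATION: DIRECT PROOFS OF CLASSIFIABILITY AND OF A COMPLETE CLASS THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A population is to be matched with one of several alternatives whose distributions are known only through samples. The principal result of A. J. Kinderman's 1972 thesis says that, for Euclidean observations, this can be done sequentially with arbitrarily small error exactly when the alternatives are distinct. A bounded sample suffices when they are uniformly separated in the Kolmogorov distance.

We prove both statements using no probability inequality other than Markov's. In the sequential case each alternative accumulates a sum of squares, which has expectation at most one for the correct alternative and diverges for all the others. The same argument gives Kinderman's version for general distances.

We also give a direct proof of his complete class theorem for normal populations. A rule dominating a given invariant rule is obtained by maximizing a function of one real variable, without Bayes rules or their limits.

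## Introduction

W. Hoeffding and J. Wolfowitz [10] asked when two sets of distributions can be told apart with arbitrarily small probabilities of error. A. J. Kinderman [13] put this question for classification with unknown alternatives, and S. Das Gupta and Kinderman [5] continued the study. The thesis [13] reaches its principal result in three ways: through the theory of [10], through minimum distance rules, and through the tests of power one of D. Darling and H. Robbins [4], [18]. Each relies on a bound for the deviation of sample distribution functions at all points simultaneously, such as that of J. Kiefer and Wolfowitz [12]. Each also divides the permitted error among infinitely many stages.

Tests of power one can now be constructed by betting, as in S. Shekhar and A. Ramdas [20]. Ramdas [17] has characterized when such tests exist, and obtains two-sample tests from any countable class of sets that determines distributions. Together with Kinderman's elimination scheme, this proves the sequential statement without a uniform deviation bound. It uses instead a mixture of product supermartingales over sets and betting fractions, optional sampling, an estimate of logarithmic growth, and the strong law. Countable classes of sets were used earlier for asymptotically correct classification by D. Ryabko and B. Ryabko [19]. K. Bleakley and Ramdas [1] study the related problem of improving on chance with one observation from each population.

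Chapter I proves the principal result by a shorter route. One variance bound shows both that our sequential rule stops and that it seldom errs. For bounded samples, a symmetry argument finds one set on which two alternatives differ, so no distribution function has to be estimated everywhere.

The thesis has a second main result, the complete class theorem of its title. Kinderman's proof follows T. Matthes and D. Truax [14] and M. Eaton [7]. It determines the shape of the Bayes rules, passes to limits by Ascoli's theorem, and invokes the general complete class theorem of A. Wald [21]. Chapter II replaces these steps by an explicit construction. The two chapters are independent, and neither assumes a result from the works just cited.

# CHAPTER I

# Classifiability

## 1.1 Introduction and Summary.

Theorem 1.1 is the criterion for Euclidean observations [13, corollaries to Theorems 1.12 and 1.16]. Its whole proof is in Section 1.3. Theorem 1.2 treats bounded samples. Theorem 1.3 gives the version for general distances [13, Theorems 1.10–1.12, 1.15 and 1.16]. Any number $k\ge2$ of alternatives is allowed throughout.

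## 1.2 Definitions and Notations.

We observe independent copies of $(X_0,\dots,X_k)$, whose distribution is $P=F_0\times\dots\times F_k$. The product $F_1\times\dots\times F_k$ belongs to a given nonempty set $\Omega$. Exactly one index $i\in\{1,\dots,k\}$ is correct, and in that case $P$ belongs to

$$\mathcal G_i=\{F_0\times\dots\times F_k:\ F_0=F_i,\ F_1\times\dots\times F_k\in\Omega\}.$$

This problem is denoted by $C(\Omega)$. A rule consists of a stopping time $N$ and a choice of index based on the first $N$ observations. Either may be randomized. In our rules, ties go to the least index.

**Definition 1.1.**

$C(\Omega)$ is *classifiable* if for each $\epsilon>0$ there is a rule which, for all $i$ and all $P\in\mathcal G_i$, stops with probability one and chooses $i$ with probability at least $1-\epsilon$. It is *finitely classifiable* if for each $\epsilon$ there is such a rule with $N$ bounded by a constant.

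**Definition 1.2.**

The alternatives are *distinct* if $F_i\ne F_j$ for all $1\le i<j\le k$ and every member of $\Omega$. They are *uniformly separated* in a distance $\delta$ if

$$\inf_\Omega\ \min_{1\le i<j\le k}\delta(F_i,F_j)>0.$$

A superscript $(n)$ denotes the sample distribution of the first $n$ observations. An *orthant* in $\mathbb R^p$ is a set $\{x:x\le z\}$, with the inequality read coordinatewise; $z$ is its corner. The Kolmogorov distance $D(F,G)$ is the supremum of $|F[A]-G[A]|$ over orthants $A$. The total variation distance $d(F,G)$ is the supremum over all measurable sets.

## 1.3 The Condition for Classifiability.

**Lemma 1.1.**

Let $n_1<n_2<\cdots$, and let $Z_j(t)$, for $1\le j\le k$ and $t\ge1$, be a statistic based on the first $n_t$ observations. Suppose that for each $i$ and each $P\in\mathcal G_i$ there are constants $\theta_j(t)$ such that

a) $E(Z_j(t)-\theta_j(t))^2\le2^{-t}$ for all $j$ and $t$, and

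b) $\theta_i(t)=0$ for all $t$, while $\theta_j(t)$ does not tend to $0$ if $j\ne i$.

Then $C(\Omega)$ is classifiable.

**Proof:**

At stage $t$, give index $j$ the score

$$W_j(t)=Z_j(1)^2+\dots+Z_j(t)^2.$$

*Stop as soon as at most one score is below $1/\epsilon$, and choose the index with the lowest score.*

Let $P\in\mathcal G_i$ and put $R_j=\sum_t(Z_j(t)-\theta_j(t))^2$. By a), $ER_j\le1$. In particular $R_j$ is almost surely finite, so its terms tend to zero. For $j\ne i$, b) then shows that $Z_j(t)$ does not tend to zero, so $W_j(t)\to\infty$. Hence the rule stops almost surely.

It can err only if $W_i$ reaches $1/\epsilon$. Since $W_i(t)\le R_i$ for all $t$, this has probability at most $P[R_i\ge1/\epsilon]\le\epsilon$. □

**Theorem 1.1.**

For observations in $\mathbb R^p$, $C(\Omega)$ is classifiable if, and only if, the alternatives are distinct.

**Proof:**

Suppose $F_i=F_j$ with $i\ne j$ in some member of $\Omega$. Then some $P$ lies in both $\mathcal G_i$ and $\mathcal G_j$. Under this $P$, no rule chooses each of $i$ and $j$ with probability above $1/2$.

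Conversely, list the orthants with rational corners as $A_1,A_2,\dots$, each occurring infinitely often. Put $n_t=2^t$ and

$$Z_j(t)=F_0^{(n_t)}[A_t]-F_j^{(n_t)}[A_t],\qquad \theta_j(t)=F_0[A_t]-F_j[A_t].$$

Condition a) holds because $Z_j(t)$ is an average of $2^t$ independent variables in $[-1,1]$ with mean $\theta_j(t)$. Condition b) holds because distinct distribution functions, being right continuous, differ at a rational point. Apply Lemma 1.1. □

**Remark.**

The rule does not depend on $\Omega$. The proof works for any countably generated $\sigma$-field if the $A_t$ run through a countable generating field.

## 1.4 Conditions for Finite Classifiability.

The *span* of a finite set of points is the smallest orthant containing them. The span of the empty set is empty. The next lemma is a familiar leave-one-out argument; compare [2], [9].

**Lemma 1.2.**

Let $A$ be an orthant in $\mathbb R^p$, let $\xi_1,\dots,\xi_m$ be independent with distribution $F$, and let $B\subset A$ be the span of those $\xi_r$ which fall in $A$. Then

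$$E\,F[A\setminus B]\le p/(m+1).$$

**Proof:**

Draw one more point $\xi_{m+1}$. Call one of the $m+1$ points *extreme* if it lies in $A$ and, in some coordinate, strictly exceeds all the others that lie in $A$. At most $p$ points are extreme. By symmetry, $\xi_{m+1}$ is extreme with probability at most $p/(m+1)$. It is extreme exactly when it lies in $A\setminus B$. □

**Theorem 1.2.**

For observations in $\mathbb R^p$, uniform separation in $D$ is sufficient for finite classifiability. Uniform separation in $d$ is necessary.

**Proof:**

Choose $\Delta>0$ with $D(F_i,F_j)>\Delta$ for all $i\ne j$ throughout $\Omega$. Take $m$ preliminary observations. List the spans of all subsets of each of the $k$ samples from the alternatives as $B_1,\dots,B_K$, where $K=k2^m$. Put

$$v_j=(F_j[B_1],\dots,F_j[B_K]),\qquad j=0,\dots,k,$$

and let $\hat v_j$ be the corresponding vector of relative frequencies in $n$ further observations. Choose the $j\ge1$ for which the Euclidean length $|\hat v_0-\hat v_j|$ is least.

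Let $i$ be correct, so that $v_0=v_i$. For each $j\ne i$ there is an orthant $A$ with $F_a[A]-F_b[A]>\Delta$, where $(a,b)$ is $(i,j)$ or $(j,i)$. Let $B$ be the span of the preliminary observations on $X_a$ that lie in $A$. By Lemma 1.2 and Markov's inequality, $F_a[A\setminus B]<\Delta/2$ except with probability at most $2p/((m+1)\Delta)$. When this holds, $F_a[B]-F_b[B]>\Delta/2$ because $B\subset A$, and so

$$|v_0-v_j|>\Delta/2.\tag{1.1}$$

Given the preliminary observations, $E|\hat v_j-v_j|^2\le K/(4n)$ for each $j\ge0$. Thus

$$|\hat v_j-v_j|<\Delta/8\tag{1.2}$$

except with probability at most $16K/(n\Delta^2)$.

If all the inequalities (1.1) and (1.2) hold, then $|\hat v_0-\hat v_i|<\Delta/4<|\hat v_0-\hat v_j|$ for every incorrect $j$. The probability of error is therefore at most

$$\frac{2p(k-1)}{(m+1)\Delta}+\frac{16(k+1)K}{n\Delta^2}.$$

This is below $\epsilon$ when first $m$ and then $n$ are taken large.

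For necessity, take a rule with $N\le M$ and errors at most $1/3$. Changing $F_0$ from $F_i$ to $F_j$ changes the probability of choosing $i$ by at least $1/3$. If the $M$ observations on $X_0$ are changed one at a time, each step alters this probability by at most $d(F_i,F_j)$. Hence $d(F_i,F_j)\ge1/(3M)$. □

## 1.5 General Distance Functions.

Now let the sample space be arbitrary. A *distance* means a pseudometric. Kinderman considers distances $\delta_r$ on $r$-fold products, $1\le r\le k+1$, subject to two conditions.

A. Deleting a factor that two products share in the same position leaves their distance unchanged.

B. Replacing a factor of one product by the corresponding factor of the other does not increase their distance.

Write $\delta=\delta_{k+1}$. Applying B and then A in every position but the $r$th gives

$$\delta(F_0\times\dots\times F_k,\ G_0\times\dots\times G_k)\ge\delta_1(F_r,G_r).\tag{1.3}$$

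As in the rules of [10] and [13], $\delta$ is also defined for sample distributions, and $\delta(P^{(n)},P)$ and $\delta(P^{(n)},\mathcal G_j)=\inf_{G\in\mathcal G_j}\delta(P^{(n)},G)$ are understood to be measurable. We call $\delta$ *uniformly consistent* if $\delta(P^{(n)},P)\to0$ in probability, uniformly over $P\in\bigcup_j\mathcal G_j$.

**Theorem 1.3.**

Suppose that A and B hold and that $\delta$ is uniformly consistent.

a) If $\delta_1(F_i,F_j)>0$ for all $i\ne j$ throughout $\Omega$, then $C(\Omega)$ is classifiable.

b) If the alternatives are uniformly separated in $\delta_1$, then $C(\Omega)$ is finitely classifiable.

c) If $\delta_1$ is a metric, then $C(\Omega)$ is classifiable if, and only if, the alternatives are distinct.

**Proof:**

Truncating the distances at $1$ preserves the hypotheses. We can then choose $n_1<n_2<\cdots$ so that $E\,\delta(P^{(n_t)},P)^2\le2^{-t}$ for all $P\in\bigcup_j\mathcal G_j$. Put

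$$Z_j(t)=\delta(P^{(n_t)},\mathcal G_j),\qquad\theta_j=\delta(P,\mathcal G_j).$$

The triangle inequality gives $|Z_j(t)-\theta_j|\le\delta(P^{(n_t)},P)$.

Let $P\in\mathcal G_i$, so that $\theta_i=0$. For $G=G_0\times\dots\times G_k\in\mathcal G_j$, we have $F_0=F_i$ and $G_0=G_j$. Hence (1.3) yields

$$\delta_1(F_i,F_j)\le\delta_1(F_0,G_0)+\delta_1(G_j,F_j)\le2\delta(P,G).$$

Thus $\theta_j\ge\delta_1(F_i,F_j)/2$, and Lemma 1.1 proves a).

If the separation is at least $\Delta>0$, fix $t$ and choose the $j$ minimizing $Z_j(t)$. An error requires $\delta(P^{(n_t)},P)\ge\Delta/4$, which has probability at most $16\cdot2^{-t}/\Delta^2$. This proves b). Part c) follows from a) and the necessity argument of Theorem 1.1. □

**Remark.**

The equalities $F_0=F_i$ and $G_0=G_j$ were used in a) and b) only through $\delta_1(F_0,F_i)=\delta_1(G_0,G_j)=0$. These parts therefore hold when a match is defined by any equivalence relation which forces $\delta_1=0$. Equivalent alternatives still make $\mathcal G_i$ and $\mathcal G_j$ intersect. This gives [13, Theorems 1.17 and 1.18] as well.

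## 1.6 Discussion.

Eliminating alternatives until one remains is Kinderman's idea [13, Section 2.3]. Summing variances along a sparse sequence is a classical step in proofs of the strong law. The simplification comes from using that sum of squares as the statistic itself. Since the score increases, all stages are controlled by Markov's inequality applied once to its limit. In the language of [17], the correct score is an e-process, but no martingale is needed to verify this.

Theorems 1.1 and 1.2 do not depend on Theorem 1.3, so the uniform consistency of $D$ is never used. Rectangles with corners taken from a preliminary sample also appear in the much finer analysis of two-sample testing by I. Diakonikolas, D. Kane and S. Liu [6].

Our rules are wasteful of observations. They prove the existence statements of [13], and do not give the bounds on expected sample size that betting provides in [17].

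# CHAPTER II

# The Complete Class of Invariant Rules

## 2.1 Introduction and Summary.

Let $X_0,X_1,X_2$ be independent normal variables with unit variance and means $\mu_0,\mu_1,\mu_2$. Let $\bar X_0,\bar X_1,\bar X_2$ be the means of samples of sizes $n,m,m$. A rule $\psi$ is a function of these sufficient statistics, giving the probability of deciding $\mu_0=\mu_2$ rather than $\mu_0=\mu_1$. The loss is zero-one. We consider rules invariant under a common translation and a common change of sign.

Kinderman [13, Theorem 4.1] proved that a class $C$, described below, is essentially complete among these rules. We construct the dominating member of $C$ directly from $\psi$.

## 2.2 Invariance.

Put $\sigma^2=(4/n+2/m)^{-1}$, $\tau^2=m/2$, and

$$X=\sigma^2(2\bar X_0-\bar X_1-\bar X_2),\qquad Y=\tau^2(\bar X_2-\bar X_1).$$

The invariant rules are the functions $\psi(X,Y)$ with $\psi(x,y)=\psi(-x,-y)$. The coordinates $(x,y)$ of [13] differ from ours only by a common sign, which such rules ignore.

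**Definition 2.1.**

Let $Q=\{(x,y):|y|\le x\}$. A rule $\varphi$ belongs to $C$ if, up to a null set,

a) $\varphi(x,y)=\varphi(y,x)=\varphi(-x,-y)$, and

b) on $Q$, $\varphi=1$ where $y>f(x)$ and $\varphi=0$ where $y<f(x)$, for some $f$ on $[0,\infty)$ with $f(0)=0$ and $|f(x)-f(x')|\le|x-x'|$.

Let $\gamma=\mu_2-\mu_1$. The variables $X$ and $Y$ are independent and normal, with variances $\sigma^2$ and $\tau^2$. Their means are $(-\gamma\sigma^2,\gamma\tau^2)$ if $\mu_0=\mu_1$, and $(\gamma\sigma^2,\gamma\tau^2)$ if $\mu_0=\mu_2$. Relative to the case $\gamma=0$, the two densities are therefore

$$h(\gamma)e^{\gamma(y-x)}\quad\text{and}\quad h(\gamma)e^{\gamma(y+x)},\qquad h(\gamma)=e^{-\gamma^2(\sigma^2+\tau^2)/2}.$$

Let $E$ refer to $\gamma=0$, and put $S=|X-Y|$ and $T=|X+Y|$. Averaging over a change of sign shows that the two probabilities of error of an invariant rule are

$$h(\gamma)E[\psi\cosh\gamma S]\quad\text{and}\quad h(\gamma)E[(1-\psi)\cosh\gamma T].\tag{2.1}$$

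Since $(X-Y,X+Y)$ is a nondegenerate normal vector, $(S,T)$ has a positive density on $(0,\infty)^2$.

## 2.3 Monotone Rules.

We write $E[Z;A]$ for $E[Z1_A]$.

**Lemma 2.1.**

Let $(S,T)$ take values in $(0,\infty)^2$ and have a positive density there. Let $\psi$ be a random variable on the same probability space, with $0\le\psi\le1$. There is a nondecreasing $g:[0,\infty)\to[0,\infty]$ such that $\varphi=1_{\{S<g(T)\}}$ satisfies, for all $a,b\ge0$,

$$E[\varphi;S>a]\le E[\psi;S>a],\tag{2.2}$$

$$E[1-\varphi;T>b]\le E[1-\psi;T>b].\tag{2.3}$$

**Proof:**

For $a,b\in[0,\infty]$, define

$$L(a,b)=E[1_{\{T>b\}}-\psi;\ S>a].$$

This is continuous in $a$ on $[0,\infty]$. Let $V(b)$ be its maximum over $a$, and let $g(b)$ be the least maximizer. Taking $a=\infty$ for the lower bound, we have $0\le V(b)\le P[T>b]$.

For $b<b'$, we have $L(a,b)-L(a,b')=P[S>a,\ b<T\le b']$. Taking $a=g(b')$ and then $a=g(b)$ gives

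$$P[S>g(b'),\,b<T\le b']\ \le\ V(b)-V(b')\ \le\ P[S>g(b),\,b<T\le b'].\tag{2.4}$$

As the density is positive, this forces $g(b)\le g(b')$.

Sum (2.4) over consecutive intervals of length $\eta$ covering $(b,\infty)$. Since $V$ tends to $0$ at infinity,

$$P[S>g(T+\eta),\,T>b]\ \le\ V(b)\ \le\ P[S>g((T-\eta)^+),\,T>b].$$

A monotone function has countably many discontinuities and a graph of area zero. Almost surely, therefore, $g$ is continuous at $T$ and $S\ne g(T)$. Letting $\eta\to0$ yields

$$V(b)=E[1-\varphi;\ T>b],\tag{2.5}$$

which also holds for $b=\infty$.

The integrand defining $L(a,b)$ is at most $(1-\psi)1_{\{T>b\}}$. Hence $V(b)\le E[1-\psi;T>b]$, and (2.5) gives (2.3).

For (2.2), fix $a$ and put $b=\inf\{t:g(t)>a\}$, with $\inf\emptyset=\infty$. The events $\{a<S<g(T)\}$ and $\{S\ge g(T),\,T>b\}$ are disjoint subsets of $\{S>a,\,T\ge b\}$. By (2.5) and $P[T=b]=0$,

$$
\begin{aligned}
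E[\varphi;S>a]+V(b)&\le P[S>a,\,T>b]\\
&=E[\psi;S>a]+L(a,b)\\
&\le E[\psi;S>a]+V(b).\qquad\square
\end{aligned}
$$

## 2.4 The Complete Class Theorem.

**Theorem 2.1.**

For every invariant rule $\psi$ there is a rule $\varphi\in C$ whose two probabilities of error are at most those of $\psi$, for all values of the means.

**Proof:**

Apply Lemma 2.1 under $\gamma=0$. Let $\varphi(x,y)=1$ if $|x-y|<g(|x+y|)$, and let $\varphi(x,y)=0$ otherwise. This rule has the symmetries in Definition 2.1 a). Since $S>0$ almost surely,

$$E[\varphi\cosh\gamma S]=E[\varphi;S>0]+\int_0^\infty E[\varphi;S>a]\,\gamma\sinh(\gamma a)\,da.$$

The same identity holds for $\psi$, and $\gamma\sinh(\gamma a)\ge0$. By (2.2), the first error in (2.1) is no larger for $\varphi$ than for $\psi$. In the same way, (2.3) handles the second.

It remains to express $\varphi$ in the form b). Let $M$ be the part of $Q$ where $\varphi=1$, and set

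$$f(x)=\inf\{v+|x-u|:\ (u,v)\in M\cup\{(0,0)\}\}.$$

Because $u\ge0$ and $u+v\ge0$ on $Q$, $f$ is finite and $f(0)=0$. As an infimum of functions with Lipschitz constant one, it satisfies $|f(x)-f(x')|\le|x-x'|$.

If $(x,y)\in M$, then $f(x)\le y$. So $\varphi=0$ at the points of $Q$ with $y<f(x)$.

If $(x,y)\in Q$ and $y>f(x)$, then $y-v>|x-u|$ for some $(u,v)\in M\cup\{(0,0)\}$. This point is not the origin, since $y\le x$. Consequently

$$x-y<u-v<g(u+v)\le g(x+y),$$

and $\varphi(x,y)=1$. Thus $\varphi\in C$. □

## 2.5 Discussion.

Replacing a given rule by a monotone one is the method of S. Karlin and H. Rubin [11] for a single real statistic. Lemma 2.1 does this for two dependent statistics, each governing one kind of error.

Its tools are borrowed. The function $V$ is a generalized conjugate of the kind used in optimal transport. The passage from (2.4) to (2.5) is the envelope argument of auction theory; see R. Myerson [16] and P. Milgrom and I. Segal [15]. The statement of the lemma is close to results on functions with given marginals by S. Gutmann et al. [8], and on reduced-form auctions by K. Border [3] and F. Yang and K. H. Yang [22]. We know of no earlier use of this construction to prove Kinderman's theorem.
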